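\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\ee}{{\bf e}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\1}{{\bf 1}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\LARGE ABC Shadow algorithm and interaction ranges: posterior sampling with a discontinuous likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize ABSTRACT: The ABC Shadow algorithm draws one auxiliary pattern and reuses it during $n$ Metropolis steps of size $\Delta$. Its theory requires a likelihood that is continuous in the parameter, and this excludes the interaction range of the Strauss and Candy models. This paper determines what the algorithm samples when the range is left free anyway. For fixed $n$, letting $\Delta\to0$ leads to a wrong law. For the range of a Strauss model, this law is the posterior with its normalising constant raised to a power $\kappa_n(\gamma)<1$, where $\kappa_1(\gamma)=\gamma$. Reusing the auxiliary pattern repairs the error, which has exact order $n^{-1/2}$. Hence, provided $n\le\Delta^{-2+\eta}$ for some $\eta>0$, the Strauss posterior is recovered if and only if $n\to\infty$. For $n=1$, Barker's acceptance rule removes the error, and it is essentially the only rule that does.}
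\end{quote}

\section{Introduction}

Suppose that a pattern $\yy$ of points, or of marked objects such as segments, is observed in a compact convex window $W$ with non-empty interior. A Gibbs model describes it by a density
\[
p(\yy|\theta)=\frac{f(\yy|\theta)}{c(\theta)}
\]
with respect to the law $\mu$ of the unit rate (marked) Poisson process on $W$. The function $f$ can be evaluated, but the normalising constant $c$ cannot. Given a prior $p(\theta)$, the law to be sampled is the posterior
\[
\pi(\theta)\propto\frac{p(\theta)f(\yy|\theta)}{c(\theta)}.
\]

The parameters of such a model are of two kinds. Some of them measure the strength of the interactions, and the likelihood is smooth in these. Another one, the range $r$, decides which objects interact. In the Strauss model \cite{Stra75}, the likelihood jumps each time $r$ crosses the distance between two points of the pattern.

The range can be estimated consistently by maximum likelihood \cite{DereLava17}. In simulation based Bayesian work, it is often fixed beforehand, for instance by profile pseudo-likelihood \cite{ShirGelf17}. The ABC Shadow algorithm of Stoica, Philippe, Gregori and Mateu \cite{StoiEtAl17} also takes it as known. Its authors leave the range out because the likelihood is not differentiable in it, and they list range estimation among their perspectives. The simulated annealing version \cite{StoiEtAl21} keeps the differentiability assumption.

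Yet the algorithm never computes a derivative, and it can be run unchanged with $r$ among the unknowns. We ask what it samples in that case. In \cite{StoiEtAl17,StoiEtAl21}, accuracy comes from a small step $\Delta$, and the error bound grows with the number $n$ of steps made with one auxiliary pattern. For a range parameter the situation is different. However small $\Delta$ is, an error of order $n^{-1/2}$ remains, and it is the reuse of the auxiliary pattern that makes the algorithm correct. To our knowledge, this is the first description of the equilibrium of ABC Shadow for a discontinuous likelihood.

Section~2 recalls the sampling methods and defines the class of models. Section~3 states the main results. Section~4 applies them to the Strauss and Candy models and examines the acceptance rule. Conclusions follow in Section~5.

\section{Sampling posterior distributions with an unknown range}

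\subsection{Exact solution: auxiliary variable methods}

The auxiliary variable method \cite{MollEtAl06} and the exchange algorithm \cite{MurrEtAl06} simulate a pattern at each \emph{proposed} parameter value. The normalising constants then cancel, and $\pi$ is invariant whether or not the likelihood is continuous. The price is one simulation for every proposal. Noisy variants are studied in \cite{AlquEtAl16}, and these methods are compared on the Strauss model in \cite{LuFrie24}.

\subsection{Approximate solution: ABC Shadow}

ABC Shadow simulates at the \emph{current} parameter value, and uses the result for many proposals. Let the parameter space $\Theta\subset\RR^d$ be a closed box with non-empty interior, and let the prior be positive and of class ${\cal C}^2$ on $\Theta$. Put $m_\xx(\theta)=\pi(\theta)/p(\xx|\theta)$. This function is proportional to $p(\theta)f(\yy|\theta)/f(\xx|\theta)$, so its ratios can be computed.

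\begin{algo}[ABC Shadow \cite{StoiEtAl17}]\label{algo}
The current state is $Z_0=\theta$.
\begin{enumerate}
\item Draw $\xx$ from $p(\cdot|\theta)$.
\item For $k=1,\dots,n$, propose $\psi=Z_{k-1}+\frac\Delta2V$, with $V$ uniform in the unit ball. If $\psi\in\Theta$, set $Z_k=\psi$ with probability $\min\{1,m_\xx(\psi)/m_\xx(Z_{k-1})\}$. In all other cases set $Z_k=Z_{k-1}$.
\item Take $Z_n$ as the new current state.
\end{enumerate}
\end{algo}

We call one run of these three steps a \emph{sweep}. Let $S_\xx$ be the Metropolis kernel of step~2. It is reversible with respect to $m_\xx$, and the kernel of a sweep is
\[
K(\theta,\cdot)=\int p(\xx|\theta)\,S_\xx^n(\theta,\cdot)\,\mu(d\xx).
\]

\subsection{Threshold models}

Write $\theta=(\lambda,r)$, where the last coordinate $r\in[r_0,r_1]$ is the range. The vector $\lambda$ is absent if $d=1$. Let $N(\xx)$ be the number of objects in $\xx$. A \emph{threshold model} satisfies the following conditions, for some constant $C$.

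\begin{itemize}
\item[(H1)] $\log f(\xx|\lambda,r)=t_0(\xx,r)+\langle\lambda,t_1(\xx,r)\rangle$. The statistic $t=(t_0,t_1)$ satisfies $|t|\le C(1+N)^2$, and $f\le C^{1+N}$.
\item[(H2)] Each pattern has a list $A(\xx)$ of at most $C(1+N)^2$ \emph{critical ranges} in $(r_0,r_1]$. If $\#_I(\xx)$ is the number of those lying in $I$, then $|t(\xx,r')-t(\xx,r)|\le C\,\#_{(r,r']}(\xx)$ for $r<r'$.
\item[(H3)] There are exponents $e_1=1$, $e_2=5/4$ and $e_k\to\infty$ such that, for all $B\ge1$, all $k\geq1$ and all intervals $I$,
\[
\int B^{N}\1\{\#_I\ge k\}\,d\mu\le C_{B,k}|I|^{e_k}.
\]
\end{itemize}

Thus the statistic is a step function of $r$, whose jumps are rarely close to each other. The Strauss and Candy models are of this kind, as shown in Section~4.

Any polynomial in $N$ can be absorbed in the factor $B^N$. In particular $\int B^N\#_I\,d\mu\le C_B|I|$. It follows that $c$ is Lipschitz. It is bounded below because of the empty pattern. So $\pi$ is bounded above and below, and it is piecewise Lipschitz, with jumps at the critical ranges of $\yy$. By (H3), the critical ranges of $\mu$-almost every pattern are distinct.

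\section{Equilibrium of the ABC Shadow algorithm}

All proofs are collected in the Appendix. The total variation norm is written $\|\cdot\|_{TV}$.

\subsection{Interface chain}

When $\Delta$ is small, most sweeps meet no critical range of $\xx$. The few that meet one receive a strong push, and these pushes carry all the information about $\partial_r c$. They are described by a chain on the real line.

Let $q$ be the density of one coordinate of $V$, and let $\sigma^2=1/(d+2)$ be its variance. For $\gamma>0$, put
\[
m(z)=\gamma\quad(z<0),\qquad m(z)=1\quad(z\ge0).
\]
The \emph{interface chain} $(Y_k)$ is the Metropolis chain with target $m$ and proposal increments of density $q$. It models a critical range at which $f(\xx|\cdot)$ is multiplied by $\gamma$. Its mean displacement is $D_n(z;\gamma)=\EE_zY_n-z$. Define $\kappa_n(1)=1$, and for $\gamma\ne1$ define $\kappa_n(\gamma)$ by
\begin{equation}\label{kappa}
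\int_{-\infty}^0D_n(z;\gamma)\,dz+\gamma\int_0^\infty D_n(z;\gamma)\,dz=\frac{n\sigma^2}{2}\,(1-\gamma)\,\kappa_n(\gamma).
\end{equation}

The weights $1$ and $\gamma$ appear because the pattern is drawn at the starting point of the sweep. It is $\gamma$ times as likely when the sweep starts on the right of the critical range. If the two weights were exchanged, the left side would be exactly $\frac{n\sigma^2}2(1-\gamma)$, which is the value needed to recover the posterior. A long sweep nearly forgets the side on which it started, so the exchange matters less as $n$ grows.

\begin{thm}\label{thm1}
One has $\kappa_n(1/\gamma)=\kappa_n(\gamma)$, and $\kappa_1(\gamma)=\gamma$ for $\gamma\le1$. For every $\gamma_0\in(0,1)$ there is $C=C(\gamma_0,d)$ such that, for all $n\ge1$ and $\gamma\in[\gamma_0,1]$,
\[
\frac{1-\gamma}{C\sqrt n}\le1-\kappa_n(\gamma)\le\frac{C(1-\gamma)}{\sqrt n}.
\]
\end{thm}

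Metropolis chains with discontinuous targets have been studied from the viewpoint of optimal scaling \cite{NealEtAl12}. The continuous analogue of the interface chain is skew Brownian motion \cite{HarrShep81,RamiEtAl13}, which also arises as a limit of an MCMC algorithm in \cite{RobeEtAl22}. Theorem~\ref{thm1} concerns a correction that disappears in this continuous limit.

\subsection{Limit distribution}

For $a\in A(\xx)$, write $f_a^+=f(\xx|\lambda,a)$, $f_a^-=f(\xx|\lambda,a-)$ and $\gamma_a=f_a^+/f_a^-$. For almost every pattern, $\gamma_a$ lies in a fixed compact subset of $(0,\infty)$. Define a function $b_n$ on $\Theta$ by requiring, for all bounded $\varphi$,
\begin{equation}\label{bn}
\int\varphi(r)\,c(\lambda,r)\,b_n(\lambda,r)\,dr=\int\sum_{a\in A(\xx)}\varphi(a)\,\big(1-\kappa_n(\gamma_a)\big)\,(f_a^+-f_a^-)\,\mu(d\xx).
\end{equation}
By (H3) and Theorem~\ref{thm1}, $b_n$ exists and $\|b_n\|_\infty\le C/\sqrt n$. Without the factor $1-\kappa_n(\gamma_a)$, the same formula gives $\partial_r\log c$. Let $\ee$ be the unit vector of the range axis.

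\begin{thm}\label{thm2}
Consider a threshold model.
\begin{enumerate}
\item[(i)] For all $\Delta$ and $n$, the kernel $K$ is uniformly ergodic. Its equilibrium distribution is denoted by $\nu_{\Delta,n}$.
\item[(ii)] For each $n$ there is a unique $u_n$ in the Sobolev space $H^1(\Theta)$ such that $\int\pi u_n=1$ and
\begin{equation}\label{pde}
\int_\Theta\pi\,(\nabla u_n-u_nb_n\ee)\cdot\nabla g\,d\theta=0\qquad\text{for all }g\in H^1(\Theta).
\end{equation}
The function $\pi_n=u_n\pi$ is a probability density, and $\|\pi_n-\pi\|_{TV}\le C/\sqrt n$.
\item[(iii)] For every $\eta\in(0,2)$,
\[
\lim_{\Delta\to0}\ \max_{1\le n\le\Delta^{-2+\eta}}\|\nu_{\Delta,n}-\pi_n\|_{TV}=0.
\]
\end{enumerate}
In particular, $\nu_{\Delta,n}\to\pi$ whenever $\Delta\to0$, $n\to\infty$ and $n\le\Delta^{-2+\eta}$.
\end{thm}

Equation \eqref{pde} is the stationary equation of the reflected Langevin diffusion for $\pi$, with an additional drift $b_n$ along the range axis. This drift comes entirely from the jumps of the likelihood. The condition on $n$ allows $n\Delta$ to be small, as in the theory of \cite{StoiEtAl17}, or of order one, as in its experiments.

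\section{Applications}

\subsection{Strauss model}

Here $f(\xx|\theta)=\beta^{N(\xx)}\gamma^{s_r(\xx)}$, where $s_r(\xx)$ counts the pairs of points at distance at most $r$, and $0<\gamma\le1$. The vector $\lambda$ contains none, one or both of $\log\beta$ and $\log\gamma$. If $\gamma$ is fixed, we assume $\gamma<1$. We also assume $0<r_0<r_1\le\operatorname{diam}W$.

\begin{thm}\label{thm3}
The Strauss model is a threshold model, and the following hold.
\begin{enumerate}
\item[(i)] $b_n=(1-\kappa_n(\gamma))\,\partial_r\log c$. If only the range is unknown, then
\[
\pi_n(r)\propto\frac{p(r)\,\gamma^{s_r(\yy)}}{c(r)^{\kappa_n(\gamma)}}.
\]
\item[(ii)] There is $C$ such that $C^{-1}n^{-1/2}\le\|\pi_n-\pi\|_{TV}\le Cn^{-1/2}$ for all $n\ge1$.
\item[(iii)] Along any sequence with $\Delta\to0$ and $n\le\Delta^{-2+\eta}$, the law $\nu_{\Delta,n}$ converges to $\pi$ in total variation if and only if $n\to\infty$.
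\end{enumerate}
\end{thm}

When only the range is unknown, the ratio $\pi_n/\pi\propto c^{1-\kappa_n}$ decreases with $r$. The algorithm therefore underestimates the range, in the sense of stochastic order. With $n=1$ and $\gamma=0.2$, the interaction used in \cite{StoiEtAl17}, it replaces the normalising constant by its fifth root.

\subsection{Candy model}

We use the form of the Candy model \cite{LiesStoi03} considered in \cite{StoiEtAl17}. The objects are planar segments of fixed length $l$ and uniform orientation. Two segments are connected if exactly one pair of their extremities lies within the connection range $r$, and their orientations differ by less than a fixed angle. The statistics are the numbers of doubly connected, singly connected and free segments, together with the number of mutually rejecting pairs. This last number does not depend on $r$, and its coefficient is non-positive.

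\begin{prop}\label{prop1}
If $0<r_0<r_1<l/2$, the Candy model with unknown connection range is a threshold model.
\end{prop}

By Theorem~\ref{thm2}, the unmodified algorithm therefore recovers the joint posterior of the four coefficients and the connection range, when $\Delta\to0$, $n\to\infty$ and $n\le\Delta^{-2+\eta}$.

\subsection{Method analysis: the acceptance rule}

For an exact Metropolis--Hastings chain, all the usual acceptance rules have the same equilibrium. This is no longer so here, even in the limit $\Delta\to0$. Replace $\min\{1,s\}$ in Algorithm~\ref{algo} by $\alpha(s)$, where $\alpha:(0,\infty)\to(0,1]$ is locally Lipschitz and $\alpha(s)=s\,\alpha(1/s)$.

\begin{prop}\label{prop2}
For a threshold model and $n=1$, the equilibrium converges in total variation, as $\Delta\to0$, to the law given by \eqref{bn} and \eqref{pde} with $\kappa_1$ replaced by
\[
\kappa^\alpha(\gamma)=\frac{(1+\gamma)\,\alpha(\gamma)}{\gamma\,\alpha(1)}-1.
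\]
For Barker's rule \cite{Bark65}, $\alpha(s)=s/(1+s)$, this law is $\pi$. Conversely, suppose that the limit is $\pi$ for the range of the Strauss model, for every fixed $\gamma<1$. Then $\alpha$ is a constant multiple of Barker's rule.
\end{prop}

This gives a second way to read Theorem~\ref{thm1}. Across the interface, the transition density of skew Brownian motion is a Gaussian density multiplied by $2m(z')/(m(z)+m(z'))$, which is twice Barker's acceptance probability. A long sweep of Metropolis steps thus crosses a critical range like one large Barker step. This interpretation is not used in the proofs.

\section{Conclusion and perspectives}

ABC Shadow can estimate an interaction range, jointly with the other parameters and without any change to the algorithm. The step must be small, and the auxiliary pattern must be reused many times. For the Strauss model this second requirement is necessary, and the error left by $n$ reuses has order exactly $n^{-1/2}$.

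The results assume exact simulation of the auxiliary pattern and a fixed window. They give no rate in $\Delta$, and they do not cover an unknown hard core distance, for which the likelihood vanishes. Natural next steps are a rate in $\Delta$, which would give the best choice of $n$, and bounds that are uniform in the size of the window.

\section*{Appendix: proofs of the results}

\subsection*{Proof of Theorem~\ref{thm1}}

By mirror symmetry, $D_n(z;1/\gamma)=-D_n(-z;\gamma)$ for $z\ne0$. This gives $\kappa_n(1/\gamma)=\kappa_n(\gamma)$. From now on $\gamma_0\le\gamma<1$. Let $P$ be the kernel of the interface chain. Let $Q$ be the kernel of the free random walk $X_k$ with step density $q$ and $X_0=0$. The density $q$ is even, positive on $(-1,1)$, zero outside $[-1,1]$, and non-increasing on $[0,1]$.

\medskip\noindent\emph{Step 1: monotonicity.}
We have $P=\gamma Q+(1-\gamma)P_0$, where $P_0$ refuses every move from $[0,\infty)$ to $(-\infty,0)$ and accepts all the others. Put $\bar q(s)=\int_s^\infty q$. Then
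\[
P_0(z,(t,\infty))=\begin{cases}\bar q(t-z)\1\{z<0\}+\1\{z\ge0\},&t<0,\\ \bar q(t-z)+\bar q(z)\1\{z>t\},&t\ge0.\end{cases}
\]
This is non-decreasing in $z$, because $q(z-t)\ge q(z)$ for $z>t\ge0$. So, if $g$ is non-decreasing, both $Pg$ and $Pg-\gamma Qg$ are non-decreasing. Since only leftward moves are refused, we may also couple the chains so that $Y_k\ge Y_0+X_k$.

For non-decreasing $g$, define the flux through $t$ by
\[
\Phi_t(g)=\iint_{z<t<z'}q(z'-z)\min\{m(z),m(z')\}\,\big(g(z')-g(z)\big)\,dz\,dz'.
\]
Then
\begin{gather}
\Phi_t(g)-\Phi_s(g)=\int_s^tm\,(Pg-g),\label{flux1}\\
C^{-1}\big(g(t+\tfrac14)-g(t-\tfrac14)\big)\le\Phi_t(g)\le C\big(g(t+1)-g(t-1)\big).\label{flux2}
\end{gather}

\noindent\emph{Step 2: the mean displacement.}
We have $D_1(z)=(1-\gamma)\1\{z\ge0\}\int_z^\infty sq(s)\,ds\ge0$. With \eqref{kappa}, this gives $\kappa_1=\gamma$.

Let $g_k(z)=\EE_zY_k$. This function is non-decreasing and equals $z$ outside a compact set. Moreover $Pg_k-g_k=P^kD_1\ge0$. By \eqref{flux1}, $\Phi_t(g_k)$ increases with $t$, from $\gamma\sigma^2/2$ to $\sigma^2/2$. Summing over $k<n$, and then using \eqref{flux2}, we obtain
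\begin{gather}
\int mD_n=\frac{n\sigma^2}2(1-\gamma),\label{mass}\\
|g_k(z)-g_k(z')|\le C\quad\text{for }|z-z'|\le1,\ k\ge0.\label{incr}
\end{gather}
The function $D_n$ is non-negative, has integral at most $Cn$, and varies by at most $C$ over unit intervals. Hence $D_n\le C\sqrt n$. The chain is a free walk until it enters $[-1,1]$. The strong Markov property and Hoeffding's maximal inequality therefore give
\begin{equation}\label{tail}
|D_n(z;\gamma)|\le C\sqrt n\,e^{-z^2/(8n)}.
\end{equation}
By symmetry, \eqref{incr} and \eqref{tail} hold for $\gamma_0\le\gamma\le1/\gamma_0$.

\medskip\noindent\emph{Step 3: an oscillation estimate.}
Let $v_0=\sgn/m$, with $\sgn0=1$, and let $v_k=P^kv_0$. These functions are non-decreasing and bounded by $1/\gamma$. Put $o_k=v_k(1)-v_k(-1)$. By \eqref{flux1},
\[
\sum_{k<n}\Phi_t(v_k)=\int_t^\infty m\,(v_0-v_n).
\]
For $t=0$ the right side is $(1+1/\gamma)\int_0^\infty\PP_z(Y_n<0)\,dz$. By the coupling, this integral is at most $\EE X_n^+$. By reversibility it equals $\gamma\int_{-\infty}^0\PP_z(Y_n\ge0)\,dz$, which is at least $\gamma\,\EE X_n^+$. Replacing $t=0$ by any $t\in[-1,1]$ changes the right side by at most $C$. Since $\EE X_n^+$ has order $\sqrt n$, applying \eqref{flux2} with $t=0,\pm\frac14,\pm\frac34$ gives
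\begin{equation}\label{osc}
C^{-1}\sqrt n\le\sum_{k<n}o_k\le C\sqrt n.
\end{equation}

\noindent\emph{Step 4: a formula with non-negative terms.}
Subtract \eqref{kappa} from \eqref{mass}, divide by $1-\gamma$, and use reversibility:
\begin{equation}\label{defect}
\frac{n\sigma^2}2(1-\kappa_n)=\int\sgn(z)\,D_n(z)\,dz=\sum_{k<n}\int mv_kD_1.
\end{equation}
Put $H(z)=z/m(z)$ and $\omega_0(z)=|z|$. Since $2\gamma H(z)=(1+\gamma)z-(1-\gamma)|z|$, we have
\begin{equation}\label{split}
(1+\gamma)D_1=2\gamma\,(PH-H)+(1-\gamma)\,(P\omega_0-\omega_0).
\end{equation}

For the first term, write
\[
m(z)(PH-H)(z)=\int q(z'-z)\Big[\min\{m(z),m(z')\}\big(H(z')-H(z)\big)-(z'-z)\Big]dz'.
\]
The bracket is antisymmetric in $(z,z')$. It vanishes when $z$ and $z'$ have the same sign, and it equals $-(1-\gamma)z'$ when $z<0<z'$. Hence $\int mv_k(PH-H)=(1-\gamma)\Gamma_k$, where
\[
\Gamma_k=\iint_{z,z'>0}q(z+z')\,z\,\big(v_k(z)-v_k(-z')\big)\,dz\,dz'.
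\]

For the second term, let $\omega_j=Q^j\omega_0$. This function is even, convex and $1$-Lipschitz, and $\chi_j=\omega_j-\omega_0$ has compact support. The quantity $\int mv_k\chi_{n-k}$ vanishes for $k=0$, by parity, and for $k=n$. Its successive differences therefore sum to zero. By reversibility,
\[
\sum_{k<n}\int mv_k\,(\chi_{n-k}-P\chi_{n-k-1})=0.
\]
Now $\chi_{j+1}-P\chi_j=(P\omega_0-\omega_0)-(P-Q)\omega_j$, and
\[
(P-Q)\omega_j(z)=(1-\gamma)\1\{z\ge0\}\int_0^\infty q(z+z')\big(\omega_j(z)-\omega_j(z')\big)dz'.
\]
Symmetrising in $(z,z')$ gives $\sum_{k<n}\int mv_k(P\omega_0-\omega_0)=\frac{1-\gamma}2\sum_{k<n}\Gamma'_k$, where
\[
\Gamma'_k=\iint_{z,z'>0}q(z+z')\big(v_k(z)-v_k(z')\big)\big(\omega_{n-k-1}(z)-\omega_{n-k-1}(z')\big)\,dz\,dz'.
\]
With \eqref{defect} and \eqref{split}, we arrive at
\begin{equation}\label{positive}
(1+\gamma)\frac{n\sigma^2}2(1-\kappa_n)=(1-\gamma)\sum_{k<n}\Big(2\gamma\,\Gamma_k+\frac{1-\gamma}2\,\Gamma'_k\Big).
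\end{equation}

Both $v_k$ and $\omega_j$ are non-decreasing on $[0,\infty)$, so $0\le\Gamma_k,\Gamma'_k\le Co_k$. The upper bound of the theorem follows from \eqref{osc}. For the lower bound, $\Gamma_0\ge C^{-1}$, and Step~1 gives
\[
\Gamma_{k+1}\ge C^{-1}\big(v_{k+1}(\tfrac14)-v_{k+1}(-\tfrac14)\big)\ge C^{-1}\gamma\big(Qv_k(\tfrac14)-Qv_k(-\tfrac14)\big)\ge C^{-1}o_k.
\]
The last inequality holds, with a larger $C$, because $\PP(|X_1-t|<\frac14)$ is bounded below for $t\in[-1,1]$. We conclude again by \eqref{osc}.\qed

\subsection*{Proof of Theorem~\ref{thm2}}

Put $\delta=\Delta/2$, and let $V_\Delta$ be the volume of a ball of radius $\delta$.

\medskip\noindent\emph{Part (i).}
The empty pattern has probability bounded below, and $m_\emptyset$ is bounded above and below. So $K\ge C^{-1}S_\emptyset^n$, and on $\Theta\times\Theta$
\begin{equation}\label{minor}
S_\emptyset(\theta,d\psi)\ge C^{-1}\delta^{-d}\,\1\{|\psi-\theta|\le\delta\}\,d\psi.
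\end{equation}
Some power of $K$ thus dominates a multiple of Lebesgue measure on $\Theta$, and Doeblin's theorem applies. Moreover, $K(\theta,\cdot)$ is the sum of an atom at $\theta$, of mass bounded away from $1$, and of a part with density at most $n/V_\Delta$. To see the last bound, decompose according to the last accepted move. By invariance, $\nu_{\Delta,n}$ has a bounded density, which we write as $u\pi$.

\medskip\noindent\emph{Notation.}
In the rest of the proof, $\Delta$ is small and $n\le\Delta^{-2+\eta}$. Put
\[
h=n\delta^2,\qquad\ell=h^{9/20},\qquad L=(1+N(\xx))^2,
\]
so that $\delta^2\le h\le\delta^\eta$. Constants may depend on the model, the prior, $\yy$ and $\eta$. They do not depend on $\Delta$, $n$, $\theta$ or $\xx$. The norm $\|\cdot\|$ is that of $L^2(\Theta)$.

Given $\theta=(\lambda,r)$, let $I_\theta=[r-2\ell,r+2\ell]$, and let $\cB$ be the set of points of $\Theta$ within distance $2\ell$ of $\theta$. Fix $k_0$ with $\frac9{20}\eta\,e_{k_0}\ge d+6$. Call $\xx$ \emph{good} for $\theta$ if $L\le h^{-1/10}$ and $\#_{I_\theta}(\xx)<k_0$, and \emph{bad} otherwise. By (H3) and the Poisson tail of $N$,
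\begin{equation}\label{bad}
\int_{\rm bad}B^N\,d\mu\le C_B\,\delta^{d+6}\qquad(B\ge1).
\end{equation}
For a good pattern, $\log m_\xx$ and $\log p(\xx|\cdot)$ have oscillation at most $C$ on $\cB$. The second function is $CL$-Lipschitz between points that are not separated by a critical range of $\xx$. The same holds for the first, if they are not separated by a critical range of $\yy$ either.

For each coordinate $i$, let $A_i$ consist of the two ends of the $i$-th side of $\Theta$. For $i=d$, add $A(\yy)$ and $A(\xx)\cap I_\theta$. For good patterns these sets have bounded size. For a sweep started at $\theta$, define
\begin{gather*}
T=\min\big\{n,\inf\{k:|Z_k-\theta|>\ell\}\big\},\qquad{\sf E}=\{|Z_T-\theta|>\ell\},\\
R=\#\{k<T:\dist(Z_k^i,A_i)\le\delta\text{ for some }i\}.
\end{gather*}
Outside ${\sf E}$ we have $T=n$.

\begin{lem}\label{lem1}
For a good pattern and every $j\ge1$,
\[
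\EE R^j\le C_jn^{j/2},\qquad\EE|Z_n-\theta|^j\le C_jh^{j/2},\qquad\PP({\sf E})\le C_j\delta^j.
\]
Consequently $\int|\psi-\theta|^jK(\theta,d\psi)\le Ch^{j/2}$ for $j\le4$.
\end{lem}

\begin{proof}
Consider a state within distance $\ell$ of $\theta$, and let $z$ be its $i$-th coordinate. If $\dist(z,A_i)>\delta$, changing the sign of $V^i$ changes the acceptance probability by at most $CL\delta$. Therefore
\begin{equation}\label{smalldrift}
\text{the mean increment of $z$ is }O(L\delta^2)\text{ when }\dist(z,A_i)>\delta.
\end{equation}

Fix $a\in A_i$. We bound the number of visits within distance $\delta$ of $a$. By symmetry, we may assume that $a$ lies in the left half of its side. For a constant $M$, define $\tau$ by $\tau(a)=0$ and
\[
\tau'(z)=\exp\Big(\frac M\delta\,{\rm Leb}\{s\le z:\dist(s,A_i)\le2\delta\}\Big).
\]
Then $\tau$ is convex and $1\le\tau'\le C_1$, where $C_1$ depends on $M$ and on the size of $A_i$ only. If $\dist(z,A_i)>\delta$, convexity and \eqref{smalldrift} show that the mean increment of $\tau(z)$ is at least $-CL\delta^2$.

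Suppose next that $\dist(z,A_i)\le\delta$, and that $z$ is farther than $\delta$ from the right end. Then $z$ increases by at least $\delta/2$ with probability at least some constant $p_0>0$. Indeed, it suffices that $V^i\ge1/2$, that the other coordinates of $V$ point inwards, and that the move is accepted. The mean increment of $\tau(z)$ is thus at least
\[
\delta\,\tau'(z)\Big(p_0\frac{e^{M/2}-1}M-1\Big).
\]
Fix $M$ so large that this is at least $\delta$.

Choose a smooth function $\chi$ such that $0\le\chi'\le1$, $\chi'=1$ on $[-C_1,C_1]$, and $\chi'$ has compact support. Put $F(z)=\sqrt h\,\chi(\tau(z)/\sqrt h)$. The factor $\chi'(\tau(z)/\sqrt h)$ equals $1$ when $|z-a|\le\delta$. For small $h$ it vanishes near the right end. By Taylor's formula, the mean increment of $F(z)$ is at least
\[
\delta\,\1\{|z-a|\le\delta\}-C\delta^2/\sqrt h.
\]
Since $|F|\le C\sqrt h$, the mean number of these visits before $T$ is at most $C\sqrt h/\delta=C\sqrt n$.

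Summing over $a$ and $i$ gives $\EE R\le C\sqrt n$. This bound holds from every starting point within distance $\ell$ of $\theta$. The Markov property then gives $\EE R^j\le j!\,(C\sqrt n)^j$, which is Kac's moment bound.

By \eqref{smalldrift}, $Z_T-\theta$ is the sum of a martingale with increments at most $2\delta$ and of a term bounded by $C(\delta R+Lh)$. Hence $\EE|Z_T-\theta|^j\le C_jh^{j/2}$, and $\PP({\sf E})\le C_jh^{j/20}$ for all $j$. The remaining claims follow from $h\le\delta^\eta$, the boundedness of $\Theta$, and \eqref{bad}.
\end{proof}

Let $J(d\theta,d\psi)=\pi(\theta)\,d\theta\,K(\theta,d\psi)$, and let $J^*$ be the same measure with the two variables exchanged. Write $\xi=\psi-\theta$ and $[g]=g(\psi)-g(\theta)$.

\begin{lem}\label{lem2}
There is a symmetric measure $\cF\ge|J-J^*|$ such that
\[
\int_{\psi\in\Theta}\big(1+|\xi|^2/h\big)\,\cF(d\theta,d\psi)\le C\sqrt h\,d\theta.
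\]
\end{lem}

\begin{proof}
The measure $M_\xx=m_\xx(\theta)\,d\theta\,S_\xx^n(\theta,d\psi)$ is symmetric, and $J=\int p(\xx|\theta)^2M_\xx\,\mu(d\xx)$. Take
\[
\cF=\int\big|p(\xx|\theta)^2-p(\xx|\psi)^2\big|\,M_\xx\,\mu(d\xx).
\]
With $\rho=p(\xx|Z_n)/p(\xx|\theta)$, we must prove that
\begin{equation}\label{asym}
\int p(\xx|\theta)\,\EE\Big[|1-\rho^2|\,\big(1+|Z_n-\theta|^2/h\big)\Big]\,\mu(d\xx)\le C\sqrt h.
\end{equation}

We start with a crude bound that holds for every pattern. The absolutely continuous part of $S_\xx(\phi,\cdot)$ has density at most $m_\xx(\cdot)/(V_\Delta m_\xx(\phi))$, and $m_\xx$ is invariant. Decompose according to the first accepted move. For $k\le n$, this gives
\[
\EE_\phi\big[m_\xx(\phi)/m_\xx(Z_k)\big]\le1+n\,{\rm Leb}(\Theta)/V_\Delta.
\]
Since $\pi$ is bounded above and below,
\begin{equation}\label{crude}
\EE_\phi\,p(\xx|Z_k)\le C\delta^{-d-2}\,p(\xx|\phi).
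\end{equation}

We have $p(\xx|\theta)|1-\rho^2|\le C^{1+N}(1+\rho)$, and the weight $1+|Z_n-\theta|^2/h$ is at most $C\delta^{-2}$. By \eqref{crude} and \eqref{bad}, bad patterns contribute $O(\delta^2)$ to \eqref{asym}. For a good pattern, $p(\xx|Z_T)\le Cp(\xx|\theta)$. Applying \eqref{crude} at time $T$ gives $\EE[\rho\1_{\sf E}]\le C\delta^{-d-2}\PP({\sf E})$. By Lemma~\ref{lem1}, the event ${\sf E}$ also contributes $O(\delta^2)$.

Finally, take a good pattern and put $s=\dist(r,A(\xx))$. Outside ${\sf E}$,
\[
|1-\rho^2|\le C\big(L|Z_n-\theta|+\1\{|Z_n-\theta|\ge s\}\big).
\]
By Lemma~\ref{lem1}, the corresponding expectation in \eqref{asym} is at most $C(L\sqrt h+\min\{1,h/s^2\})$. Under $p(\cdot|\theta)$, the variable $L$ has bounded mean, and $\PP(s\le t)\le Ct$ by (H3). Integrating over $\xx$ proves \eqref{asym}.
\end{proof}

Put $\cE(u)=\iint[u]^2\,dJ$. The first half of the next proof follows the idea behind the nonlocal compactness criterion of \cite{BourEtAl01}.

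\begin{lem}\label{lem3}
The equilibrium satisfies $\cE(u)\le Ch$. Moreover $u=v+w$, with $\|v\|_{H^1}\le C$ and $\|w\|\le C\sqrt h$.
\end{lem}

\begin{proof}
Consider $S=S_\emptyset$ as a self-adjoint operator on $L^2(m_\emptyset)$. Partition $\Theta$ into boxes $O$ of diameter at most $\delta$ and volume at least $C^{-1}\delta^d$. On each box,
\[
\iint_{O\times O}(g(\theta)+g(\psi))^2\ge2\,{\rm Leb}(O)\int_Og^2.
\]
With \eqref{minor}, this gives $\langle g,(\Id+S)g\rangle\ge C^{-1}\langle g,g\rangle$. So the spectrum of $S$ stays away from $-1$, and on it $1-s^n\ge C^{-1}\min\{1,n(1-s)\}$.

Let $u'$ be the spectral projection of $u$ on $\{s>1-1/n\}$. Since $K\ge C^{-1}S^n$,
\[
n\langle u',(\Id-S)u'\rangle+\|u-u'\|^2\le C\langle u,(\Id-S^n)u\rangle\le C\cE(u).
\]
Take a smooth radial bump supported in the ball of radius $\delta$, and let $v(\theta)$ be the average of $u'$ over $\Theta$ against this bump, centred at $\theta$. The averaging kernel is $O(\delta^{-d})$ and has integral $1$. Its gradient in $\theta$ is $O(\delta^{-d-1})$ and has integral $0$. By the Cauchy--Schwarz inequality and \eqref{minor},
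\[
\|v-u'\|^2+\delta^2\|\nabla v\|^2\le C\delta^{-d}\iint_{|\xi|\le\delta}[u']^2\,d\theta\,d\psi\le C\langle u',(\Id-S)u'\rangle.
\]
With $w=u-v$, we have shown that
\begin{equation}\label{coercive}
h\|\nabla v\|^2+\|w\|^2\le C\cE(u).
\end{equation}

We now use the following result \cite[Theorem~1]{Hajl96}. If $v\in H^1(\Theta)$, there is $G$ with $\|G\|\le C\|\nabla v\|$ such that $|v(\psi)-v(\theta)|\le|\psi-\theta|\,(G(\theta)+G(\psi))$ for all $\theta,\psi$ outside a Lebesgue null set. The marginals of $\cF$ are absolutely continuous, so this null set plays no role. By the symmetry of $\cF$, Lemma~\ref{lem2} and \eqref{coercive},
\[
\iint[u]^2\,d\cF\le C\sqrt h\,\big(h\|\nabla v\|^2+\|w\|^2\big)\le C\sqrt h\,\cE(u).
\]

Invariance of $u\pi$ means that
\begin{equation}\label{stat}
\iint u(\theta)\,[g]\,dJ=0\qquad\text{for all bounded }g.
\end{equation}
Take $g=u$, and use $2u(\theta)[u]=[u^2]-[u]^2$. Then
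\begin{align*}
\cE(u)=\frac12\iint[u^2]\,d(J-J^*)
&\le\frac12\Big(\iint(u(\theta)+u(\psi))^2d\cF\Big)^{1/2}\Big(\iint[u]^2d\cF\Big)^{1/2}\\
&\le C\sqrt h\,\|u\|\,\cE(u)^{1/2}.
\end{align*}
Hence $\cE(u)\le Ch\|u\|^2$. By \eqref{coercive}, $\|\nabla v\|\le C\|u\|$ and $\|w\|\le C\sqrt h\|u\|$. Rellich's theorem implies that, for each $\epsilon>0$,
\begin{equation}\label{ehrling}
\|v\|\le\epsilon\|\nabla v\|+C_\epsilon\|v\|_{L^1}.
\end{equation}
Since $\|u\|_{L^1}\le C$, choosing first $\epsilon$ and then $h$ small gives $\|u\|\le C$. The lemma follows.
\end{proof}

Let $\Theta^\circ$ be the interior of $\Theta$ with the hyperplanes $\{r\in A(\yy)\}$ removed.

\begin{lem}\label{lem4}
On each compact subset of $\Theta^\circ$, as $\Delta\to0$,
\[
\frac1h\int\xi\xi^{\top}K(\theta,d\psi)\to\sigma^2\Id
\]
uniformly. On the same set,
\[
\frac2{\sigma^2h}\int\xi\,K(\theta,d\psi)-\nabla\log\pi-b_n\ee
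\]
is uniformly bounded and tends weakly to zero.
\end{lem}

\begin{proof}
For small $\Delta$, the ball of radius $2\ell$ around $\theta$ lies in $\Theta^\circ$. Bad patterns and the event ${\sf E}$ contribute $o(h)$ to both moments. Good patterns with $\#_{I_\theta}\ge1$ contribute $O(\ell h)$ to the second moment. Those with $\#_{I_\theta}\ge2$ contribute $O(\ell^{5/4}\sqrt h)=O(h^{17/16})$ to the first. Two cases remain.

\smallskip\noindent\emph{No critical range in $I_\theta$.}
On $\cB$, the function $\log m_\xx$ is the sum of the log-prior and of an affine function with slope $O(L)$. Let $G_\xx=\nabla\log m_\xx(\theta)$. Before time $T$, the acceptance probability is
\[
1+\min\{0,\delta\,G_\xx\cdot V\}+O(\delta\ell+L^2\delta^2).
\]
Each increment therefore has conditional mean $\frac12\sigma^2\delta^2G_\xx+o(\delta^2)$ and conditional covariance $\sigma^2\delta^2\Id+o(\delta^2)$, uniformly. Over the sweep, the first moment is $\frac12\sigma^2hG_\xx+o(h)$. Since $Lh=o(\sqrt h)$, the second moment is $\sigma^2h\,\Id+o(h)$. This proves the first claim.

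The gradient $G_\xx$ is defined for almost every pattern, and
\begin{equation}\label{smoothpart}
\int p(\xx|\theta)\,G_\xx\,d\mu=\nabla\log\big(p(\theta)f(\yy|\theta)\big)-(\nabla_\lambda\log c,0)=\nabla\log\pi+(\partial_r\log c)\,\ee
\end{equation}
for almost every $\theta$. The patterns excluded from the present case contribute $o(1)$ to this integral.

\smallskip\noindent\emph{One critical range $a$ in $I_\theta$.}
These patterns have probability $O(\ell)$. By \eqref{smalldrift}, the mean displacement of $\lambda$ is $O(Lh)$, so its contribution is $o(h)$.

For the range, put $\widetilde Y_k=(Z_k^d-a)/\delta$. Compare it with the interface chain of parameter $\gamma_a$, evaluated at the initial $\lambda$. On $\cB$, the jump of $\log f(\xx|\cdot)$ at $a$ differs from $\log\gamma_a$ by $O(\ell)$. So, before time $T$, the two chains accept a given proposal with probabilities that differ by at most $C(L\delta+\ell\,\1\{|\widetilde Y_k|\le1\})$. With $g_k$ as in \eqref{incr}, write
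\[
\widetilde Y_n-g_n(\widetilde Y_0)=\sum_{k<n}\big(g_{n-k-1}(\widetilde Y_{k+1})-g_{n-k}(\widetilde Y_k)\big).
\]
By \eqref{incr}, the conditional mean of each term is at most $C$ times this difference of probabilities if $k<T$, and at most $C$ otherwise. Lemma~\ref{lem1} gives
\[
\Big|\EE Z_n^d-r-\delta D_n\Big(\frac{r-a}\delta;\gamma_a\Big)\Big|\le C\delta\big(nL\delta+\ell\,\EE R+n\PP({\sf E})\big)\le C(Lh+\ell\sqrt h).
\]
After multiplication by the probability $O(\ell)$, this error is $o(h)$.

Up to $o(h)$, the contribution of this case is thus $\Sigma(\theta)\ee$, where
\[
\Sigma(\theta)=\frac\delta{c(\theta)}\int\sum_{a\in A(\xx)}f_a^{\pm}\,D_n\Big(\frac{r-a}\delta;\gamma_a\Big)\,\mu(d\xx).
\]
Here the sign is $+$ if $r\ge a$ and $-$ otherwise. In writing $\Sigma$ we have added the terms with $a\notin I_\theta$, the bad patterns, and the patterns with $\#_{I_\theta}\ge2$. They total $o(h)$ by (H3), \eqref{bad} and the bound
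\[
\delta\Big|D_n\Big(\frac{r-a}\delta;\gamma_a\Big)\Big|\le C\sqrt h\,e^{-(r-a)^2/(8h)},
\]
which is \eqref{tail}. This bound and (H3) also give $|\Sigma|\le Ch$.

Let $\varphi$ be Lipschitz with compact support in $\Theta^\circ$, and extend $\varphi/c$ by zero. In $\int\varphi\Sigma$, replacing $(\varphi/c)(\lambda,r)$ by $(\varphi/c)(\lambda,a)$ costs $O(h^{3/2})$. We then integrate over $r\in\RR$, for fixed $\lambda$, $\xx$ and $a$. By \eqref{kappa},
\[
\delta\int f_a^\pm\,D_n\Big(\frac{r-a}\delta;\gamma_a\Big)dr=-\frac{\sigma^2h}2\,\kappa_n(\gamma_a)\,(f_a^+-f_a^-).
\]
By \eqref{bn}, it follows that
\[
\int\varphi\,\Sigma=\frac{\sigma^2h}2\int\varphi\,(b_n-\partial_r\log c)+o(h).
\]
Adding the contribution \eqref{smoothpart} proves the second claim.
\end{proof}

\noindent\emph{Identification of the limit.}
Take a sequence with $\Delta\to0$, along which $n$ is either constant or tends to infinity. Put $b=b_n$ in the first case and $b=0$ in the second. By Lemma~\ref{lem3} and Rellich's theorem, a subsequence of $u$ converges in $L^2$ to some $u_*\in H^1(\Theta)$. It satisfies $u_*\ge0$ and $\int\pi u_*=1$.

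Let $g$ be smooth on $\Theta$. Let $\zeta$ be smooth with compact support in $\Theta^\circ$ and $0\le\zeta\le1$. Put $\bar\zeta=(\zeta(\theta)+\zeta(\psi))/2$, and split $[g]=\bar\zeta[g]+\Xi$ in \eqref{stat}. For the first part,
\[
\bar\zeta[g]=\zeta\,\nabla g\cdot\xi+\tfrac12\zeta\,\xi^\top\nabla^2g\,\xi+\tfrac12(\nabla\zeta\cdot\xi)(\nabla g\cdot\xi)+O(|\xi|^3),
\]
with all functions evaluated at $\theta$. Lemmas~\ref{lem1} and~\ref{lem4}, and the strong convergence of $u$, give
\begin{align*}
\frac2{\sigma^2h}\iint u(\theta)\,\bar\zeta[g]\,dJ&\longrightarrow\int\pi u_*\big((\nabla\log\pi+b\,\ee)\cdot\zeta\nabla g+\operatorname{div}(\zeta\nabla g)\big)\\
&=-\int\pi\zeta\,(\nabla u_*-u_*b\,\ee)\cdot\nabla g.
\end{align*}

The second part $\Xi$ is antisymmetric, and $|\Xi|\le C_g|\xi|(1-\zeta(\theta))+C_{g,\zeta}|\xi|^2$. Antisymmetry gives
\[
\iint u(\theta)\,\Xi\,dJ=-\frac12\iint[u]\,\Xi\,dJ+\frac12\iint u(\theta)\,\Xi\,d(J-J^*).
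\]
Bound the first term by the Cauchy--Schwarz inequality and Lemmas~\ref{lem1} and~\ref{lem3}, and the second by Lemma~\ref{lem2}. Each is at most $C_gh\|1-\zeta\|+C_{g,\zeta}h^{3/2}$ in absolute value. Therefore
\[
\Big|\int\pi\zeta\,(\nabla u_*-u_*b\,\ee)\cdot\nabla g\Big|\le C_g\|1-\zeta\|.
\]
Let $\zeta$ increase to $1$ almost everywhere. Since smooth functions are dense in $H^1(\Theta)$, the limit $u_*$ solves \eqref{pde} with the drift $b$.

\medskip\noindent\emph{Parts (ii) and (iii).}
Taking $n$ constant above proves that a non-negative normalised solution of \eqref{pde} exists. For uniqueness we use a standard truncation argument; see \cite{DronVazq09} for such Neumann problems. Let $w$ be the difference of two normalised solutions, and take $g_\epsilon=\min\{w^+,\epsilon\}/\epsilon$ as test function. Its gradient vanishes outside $\{0<w<\epsilon\}$, so
\[
\|\nabla g_\epsilon\|\le C\,{\rm Leb}\{0<w<\epsilon\}^{1/2}\longrightarrow0.
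\]
Hence $\1\{w>0\}=\lim g_\epsilon$ is constant. So $w$ has one sign, and $\int\pi w=0$ forces $w=0$. The same argument shows that $u_*=1$ when $b=0$.

Taking $g=u_n$ in \eqref{pde} gives $\|\nabla u_n\|\le C\|b_n\|_\infty\|u_n\|$. With \eqref{ehrling}, this gives $\|u_n\|\le C$. By Poincar\'e's inequality,
\begin{equation}\label{H1}
\|u_n-1\|_{H^1}\le C/\sqrt n,
\end{equation}
which completes (ii).

Every admissible sequence $(\Delta,n)$ with $\Delta\to0$ has a subsequence along which $n$ is constant or tends to infinity. Along a further subsequence, $\|u-u_n\|\to0$ in both cases. This proves (iii).\qed

\subsection*{Proof of Theorem~\ref{thm3}}

The critical ranges are the interpoint distances in $(r_0,r_1]$. Conditions (H1) and (H2) are immediate. For (H3), we may take $I\subset[r_0,r_1]$. Join two points when their distance lies in $I$. A graph with more than $j(j-1)/2$ edges contains a forest with $j$ edges. The measure $B^N\mu$ is a multiple of the Poisson law of intensity $B$. Under this law, the mean number of such forests is at most $C|I|^j$. This follows from the Mecke formula by integrating out one leaf at a time, since each leaf lies in a shell of volume $O(|I|)$. Thus (H3) holds.

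(i) Every $\gamma_a$ equals $\gamma$, so \eqref{bn} gives the formula for $b_n$. If $d=1$, equation \eqref{pde} says that $u_n'=u_nb_n$. Hence $u_n\propto c^{1-\kappa_n(\gamma)}$.

(ii) The upper bound is part of Theorem~\ref{thm2}. Suppose that the lower bound fails. Then there is a sequence of values of $n$, possibly constant, along which $w_n=\sqrt n\,(u_n-1)$ tends to $0$ in $L^1$. By \eqref{H1}, $w_n$ is bounded in $H^1$, so it tends weakly to $0$ in $H^1$. Take $g(\theta)=r$ in \eqref{pde}. Since $\partial_r c\le0$, Theorem~\ref{thm1} gives
\[
\int\pi\,\partial_rw_n=\sqrt n\int\pi u_nb_n\le-C^{-1}\int\pi u_n\,(1-\gamma)\,|\partial_r\log c|.
\]
The left side tends to $0$. The right side has a negative limit, because $u_n\to1$ in $L^1$ and $c(\lambda,r_1)<c(\lambda,r_0)$ whenever $\gamma<1$. This is a contradiction.

(iii) Combine (ii) with Theorem~\ref{thm2}(iii).\qed

\subsection*{Proof of Proposition~\ref{prop1}}

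The critical ranges are the distances in $(r_0,r_1]$ between extremities of different segments. There are at most four for each pair of segments. Crossing one of them changes the status of at most two segments, so (H2) holds. Condition (H1) holds because the three connection counts are at most $N$ and the rejection term is non-positive.

Join two segments when one of their four distances lies in $I\subset[r_0,r_1]$. The forest argument above gives the bound $C|I|^j$ for the event $\#_I>2j(j-1)$. It also gives the bound $C|I|^2$ for the event that there are two distinct edges. It remains to treat a single pair of segments with two distances in $I$.

Since $r_1<l/2$, these two distances involve four distinct extremities. They are therefore $|X+o|$ and $|X-o|$, where $X$ is the difference of the centres, $o=\frac l2(\epsilon\pm\epsilon')$, and $\epsilon,\epsilon'$ are the unit direction vectors. If both lie in $I$, then $|X\cdot o|\le C|I|$, and $|X|^2$ lies in an interval of length $C|I|$. On the circle $|X|=s$, the first condition leaves an angle at most $C(|I|/(s|o|))^{1/2}$. The area available for $X$ is thus at most
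\[
C\Big(\frac{|I|}{|o|}\Big)^{1/2}\int s^{1/2}\,ds\le C\,|I|^{5/4}\,|o|^{-1/2},
\]
where the integral is over the admissible values of $s$. The function $|o|^{-1/2}$ is integrable over the orientations, so the Mecke formula gives (H3) for $k=2$.\qed

\subsection*{Proof of Proposition~\ref{prop2}}

We follow the proof of Theorem~\ref{thm2} with $n=1$. Lemma~\ref{lem1}, \eqref{incr} and \eqref{tail} are now trivial, since a sweep is a single bounded step. Part (i) and Lemmas~\ref{lem2} and~\ref{lem3} use only reversibility, the inequality $\alpha(s)\le s$, and a positive lower bound for $\alpha$ on compact sets. Estimate \eqref{smalldrift} and the comparison with the interface chain use only the local Lipschitz property.

Two computations change in Lemma~\ref{lem4}. First, away from critical ranges,
\[
\alpha(e^s)-\alpha(e^{-s})=\alpha(e^s)(1-e^{-s})=\alpha(1)s+O(s^2).
\]
So $\sigma^2$ is replaced by $\alpha(1)\sigma^2$ in both moments. Second, for the interface chain,
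\[
D_1(z)=\int_{|z|}^\infty sq(s)\,ds\times\begin{cases}\alpha(1/\gamma)-\alpha(1),&z<0,\\ \alpha(1)-\alpha(\gamma),&z\ge0.\end{cases}
\]
The left side of \eqref{kappa} becomes
\[
\frac{\sigma^2}2\Big(\frac{\alpha(\gamma)}\gamma-\alpha(1)+\gamma\alpha(1)-\gamma\alpha(\gamma)\Big)=\frac{\alpha(1)\sigma^2}2\,(1-\gamma)\,\kappa^\alpha(\gamma).
\]
The rest of the proof is unchanged. Barker's rule gives $\kappa^\alpha\equiv1$, so the limit is $\pi$.

For the Strauss range, the limit is proportional to $\pi\,c^{1-\kappa^\alpha(\gamma)}$, and $c$ is not constant. This limit equals $\pi$ only if $\kappa^\alpha(\gamma)=1$, that is, $\alpha(\gamma)=2\alpha(1)\gamma/(1+\gamma)$. The relation $\alpha(s)=s\,\alpha(1/s)$ extends this formula from $(0,1)$ to $(0,\infty)$.\qed

\end{document}
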